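\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PoND}{\mathsf{PoND}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{The Price of Non-Discrimination at Every Wage Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal hires from $n$ agents, each of whom either works or shirks, and must keep the payments of those who work within a factor $\beta$ of one another. The price of non-discrimination is the worst-case factor by which this rule lowers her utility. For monotone submodular rewards and $\beta=1$, it is known to be $\Theta(\log n/\log\log n)$. We prove that for such rewards, all $n\ge4$ and all $\beta\ge1$, it lies between
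\[
\frac{\ln n}{\ln(\beta\ln n)-1/11}-C\qquad\text{and}\qquad\frac{\ln n}{\ln(\beta\ln n)-1/4}+C,
\]
where $C$ is an absolute constant. For equal pay this gives the leading constant, together with the sign and order of the second term. For $\beta=n^\delta$ with $\delta>0$ fixed, we find the exact limit: it is $\ceil{1/\delta}$ if $\delta\ne1$ and $1.6428\ldots$ if $\delta=1$. This answers a question of Ding, Li and Sun. Finally, for XOS rewards the price is $\frac{\ln n}{L}+O(1+\frac{\ln n}{L^2})$, where $L=\ln(\beta\ln n)$.
\end{abstract}

\section{Introduction}

When a team works on a joint project and only the outcome is visible, effort has to be bought with shares of that outcome \cite{Hol,BFN}. The cheapest way to motivate a given team offers each member the share that makes him just willing to work \cite{DEFK23}. These shares can differ by many orders of magnitude. An employer bound by a pay scale, or by a cap on the ratio of the top wage to the bottom wage, must then overpay some workers or do without others.

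Ding, Li and Sun \cite{DLS} measured the resulting loss by the \emph{price of non-discrimination}, written $\PoND_n(\beta)$ for $n$ agents and wage ratio $\beta$. For submodular rewards and equal pay they placed it between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Independently, Feldman, Gal-Tzur, Ponitka and Schlesinger \cite{FGPS} showed that the order is $\log n/\log\log n$.

An order of magnitude says little about the choice of $\beta$. It cannot distinguish equal pay from a ratio of $9$, or from a ratio of $\log n$. For polynomial ratios the price is a constant, and the known bounds on that constant do not meet. This paper gives one estimate, sharp enough to separate these cases, that holds for every $\beta$. It also computes the constants for polynomial ratios.

\subsection{Contribution}

Agents have binary actions throughout, and rewards are monotone submodular unless we say otherwise. We write
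\[
L:=\ln(\beta\ln n).
\]
Table~\ref{tab} compares our bounds with the earlier ones.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
Setting & Previous bounds & This paper\\ \hline
$\beta=1$ & $\Theta(\frac{\log n}{\log\log n})$ \cite{FGPS} & $\frac{\ln n}{\ln\ln n}+\Theta(\frac{\ln n}{(\ln\ln n)^2})$\\ \hline
any $\beta$ & $O(\frac{\log n}{\log\log n})$ \cite{FGPS} & $[\frac{\ln n}{L-1/11}-C,\ \frac{\ln n}{L-1/4}+C]$\\ \hline
$\beta=n^\delta$, $0<\delta<1$ & $[\max\{2,\frac1\delta\},\ \ceil{\frac1\delta}+1]$ \cite{DLS} & $\ceil{\frac1\delta}$\\ \hline
$\beta=n$ & $[1.591,\ 2]$ \cite{DLS} & $1.6428\ldots$\\ \hline
XOS, any $\beta$ & $O(\frac{\log n}{\log\log n})$ \cite{FGPS} & $\frac{\ln n}{L}+O(1+\frac{\ln n}{L^2})$\\ \hline
\end{tabular}
\caption{Bounds on the price of non-discrimination. The third and fourth rows are limits as $n\to\infty$.}
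\label{tab}
\end{table}

\medskip
\noindent\textbf{Main Result 1} (Theorem~\ref{thm:main})\textbf{:} There is an absolute constant $C$ such that, for all $n\ge4$ and $\beta\ge1$,
\[
\frac{\ln n}{L-1/11}-C\le\PoND_n(\beta)\le\frac{\ln n}{L-1/4}+C.
\]

If $\ln\beta=o(\sqrt{\ln n})$, the price therefore exceeds $\ln n/L$ by a positive term of order exactly $\ln n/L^2$. If $\ln\beta=\Omega(\sqrt{\ln n})$, it equals $\ln n/L$ up to an additive constant. In particular, a constant wage ratio affects only the second term, whereas $\beta=(\ln n)^k$ divides the leading term by $k+1$. We do not determine the coefficient of the second term beyond the range $[1/11,1/4]$. Our constant $C$ is large and has not been optimized.

When $\beta$ is polynomial in $n$, the additive constant hides the answer, so we treat this case separately.

\medskip
\noindent\textbf{Main Result 2} (Theorem~\ref{thm:poly})\textbf{:} For fixed $\delta>0$, the price $\PoND_n(n^\delta)$ converges to $\ceil{1/\delta}$ if $\delta\neq1$, and to $1.6428\ldots$ if $\delta=1$.
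\medskip

The case $\delta>1$ already appears in \cite{DLS}, where the behavior for $\beta$ near $n$ is posed as an open question. We obtain the whole limiting curve for $\beta$ proportional to $n$ (Lemma~\ref{lem:linear}).

The first result extends to a larger class of rewards, with a weaker constant in the second term.

\medskip
\noindent\textbf{Main Result 3} (Theorem~\ref{thm:xos})\textbf{:} For XOS rewards, the price is $\frac{\ln n}{L}+O(1+\frac{\ln n}{L^2})$, uniformly over $n\ge4$ and $\beta\ge1$.

\subsection{Related Work}

\paragraph{Team contracts.}
Moral hazard in teams goes back to Holmstr\"om \cite{Hol}, and its combinatorial form to Babaioff, Feldman and Nisan \cite{BFN}. We use the model of D\"utting, Ezra, Feldman and Kesselheim \cite{DEFK23}. For XOS rewards we use their potential-function method of finding an equilibrium after payments are raised \cite{DEFK25,DEFKlift}.

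\paragraph{Equal and nearly equal pay.}
The closest works are \cite{DLS} and \cite{FGPS}. From \cite{DLS} we take the partitions of agents by dyadic rank and by payment scale, and the instance with one expensive agent and many cheap ones. Our other lower bounds refine their instance with geometrically growing groups. The upper bound of \cite{FGPS} forms buckets greedily and counts them using the AM--GM inequality. Our Lemma~\ref{lem:key} is a continuous relative of that count, in which overlapping teams replace disjoint buckets. The bound of \cite{FGPS} also covers agents with several actions, which we do not consider. For subadditive rewards the price of equal pay is $\Theta(\sqrt n)$ \cite{FGPS,EFMS}.

\paragraph{Other fairness requirements.}
Feng, Ma and Xiao \cite{FMX} studied non-discrimination when individual outcomes are observable. Chen, Castiglioni and Li \cite{CCL} compare equal pay with envy-free team contracts. Like us, they pass from a submodular reward to an additive function supporting it.

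\section{Preliminaries}

\paragraph{The model.}
Each agent $i\in N$ either works, at cost $c_i>0$, or shirks for free. If the set $S$ works, the project succeeds with probability $f(S)$, where $f:2^N\to[0,1]$ is monotone. Success is worth $1$ to the principal. Write $f(i\mid S)=f(S\cup\{i\})-f(S)$. The function $f$ is \emph{submodular} if $f(i\mid S)$ is nonincreasing in $S$, and \emph{XOS} if it is a maximum of nonnegative additive functions. We write $[k]=\{1,\dots,k\}$, and $z(S)=\sum_{i\in S}z_i$ for a vector $z$.

\paragraph{Contracts and wage ratios.}
A contract promises agent $i$ a share $\alpha_i\ge0$ upon success, and the principal selects a pure Nash equilibrium $S$. She loses nothing by paying zero outside $S$. Then $S$ is an equilibrium exactly when $\alpha_if(i\mid S\setminus\{i\})\ge c_i$ for all $i\in S$, and her utility is $(1-\alpha(S))f(S)$. The contract is \emph{$\beta$-non-discriminatory} ($\beta$-ND) if $\alpha_i\le\beta\alpha_j$ for all $i,j\in S$. Let $\OPT$ and $\OPT_{ND}$ be the best utilities over all contracts and over $\beta$-ND contracts.

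\begin{definition}
$\PoND_n(\beta)$ is the supremum of $\OPT/\OPT_{ND}$ over instances with at most $n$ agents, submodular $f$ and $\OPT>0$. The same supremum over XOS functions is $\PoND^{\rm XOS}_n(\beta)$.
\end{definition}

Requiring exactly $n$ agents gives the same values, since we can add agents who contribute nothing.

\paragraph{Shares and weights.}
All our upper bounds use the following notation. Fix an optimal contract with team $S^*$. We may assume that $S^*\neq\emptyset$, as otherwise the ratio is $1$. Number its members so that the shares $a_i=c_i/f(i\mid S^*\setminus\{i\})$ satisfy $a_1\ge a_2\ge\cdots$, and let $s=a(S^*)<1$.

Choose weights $w_i\geq 0$ with $w(S)\le f(S)$ for all $S\subseteq S^*$ and $w(S^*)=f(S^*)$. For submodular $f$, take $w_1=f(\{1\})$ and $w_i=f(i\mid[i-1])$ for $i\ge 2$. For XOS $f$, take an additive function attaining the maximum at $S^*$. In both cases $f(i\mid S^*\setminus\{i\})\le w_i$, so $c_i\le a_iw_i$.

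Agent $i$ is willing to work alone for the share $a_i$. Hence $\OPT_{ND}\ge(1-a_i)w_i>0$. We measure rewards, weights and costs in units of $\OPT_{ND}$, so that
\begin{equation}\label{eq:ratio}
\OPT/\OPT_{ND}=(1-s)\,w(S^*),\qquad (1-a_i)w_i\le1.
\end{equation}
If $f$ is submodular, the share $a_i$ motivates $i$ in every subteam of $S^*$. Thus, for all $S\subseteq S^*$,
\begin{equation}\label{eq:team}
w(S)(1-\pi(S))\le1,\qquad\text{where }\ \pi(S):=\sum_{i\in S}\max\Big\{a_i,\ \frac1\beta\max_{j\in S}a_j\Big\}.
\end{equation}

\paragraph{Additive instances.}
For lower bounds we specify positive weights $w_i$ and thresholds $a_i$, and set $f(S)=w(S)/w(N)$ and $c_i=a_if(\{i\})$. Up to the common factor $1/w(N)$, the best $\beta$-ND contract for $S$ earns $w(S)(1-\pi(S))$, and $\OPT\ge(1-a(N))w(N)$. So an instance in which \eqref{eq:team} holds for every $S\subseteq N$ has ratio at least $(1-a(N))w(N)$.

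\section{Second-Order Bounds on PoND(\texorpdfstring{$\beta$}{beta})}

This section proves our main estimate.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for submodular rewards, all $n\ge4$ and all $\beta\ge1$,
\[
\frac{\ln n}{\ln(\beta\ln n)-1/11}-C\le\PoND_n(\beta)\le\frac{\ln n}{\ln(\beta\ln n)-1/4}+C.
\]
The lower bound holds already for additive rewards.
\end{theorem}

Note that $L\ge\ln\ln4>0.32$, so both denominators are positive.

The idea of the upper bound is as follows. By \eqref{eq:team}, a team of weight more than $1$ must be expensive, which forces its best-paid member to have a large share. Adding up such conditions gives a lower bound on $s$ in terms of the total weight, and hence an upper bound on $(1-s)w(S^*)$. Using only teams of weight $1+\epsilon$, for a fixed $\epsilon$, would lose a factor $1+\epsilon$ in the leading term. We instead start a team at every rank and let its excess weight depend on how much weight lies just after that rank.

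We need three auxiliary lemmas. The first shows that individual payments can be charged to the weights, leaving only the cost $\varphi$ of the wage floor.

\begin{lemma}\label{lem:absorb}
Let $\varphi\ge0$, and let $z_i\ge0$ and $0\le q_i\le\frac1{12}$ for $i$ in a finite set $S$. Suppose that
\[
\big(z(Q)+72q(Q)\big)\big(1-q(Q)-\varphi\big)\le1\quad\text{for all }Q\subseteq S.
\]
If $u\in[1,3]$ and $z(S)\ge u$, then $\varphi\ge1-1/u$.
\end{lemma}

\begin{proof}
Assume that $1-\varphi>1/u\ge1/3$. If $q:=q(S)\le1/6$, the product for $Q=S$ exceeds
\[
(u+72q)(1/u-q)=1+q\big(72(1/u-q)-u\big)\ge1.
\]
Otherwise, adding elements one at a time gives a set $Q$ with $1/12<q(Q)\le1/6$. Its product exceeds $6(1/3-1/6)=1$. Both cases contradict the hypothesis.
\end{proof}

The second lemma adds up the conditions from all ranks. Given positive numbers $b_1,\dots,b_r$ and $\theta\in\{\frac12,1\}$, spread $b_i$ uniformly over $(i-1,i]$ and define
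\begin{equation}\label{eq:Tv}
T(x)=\int_0^{\min\{x,r\}}b_{\ceil y}\,dy,\qquad v(x)=\int_x^r\Big(\frac xy\Big)^\theta dT(y)\quad(0<x\le r).
\end{equation}
Put $B=T(r)$, $M=B-1$, $\Lambda=\ln n+9$ and $J=\frac\theta B\int_0^r v(x)^2\,\frac{dx}x$.

\begin{lemma}\label{lem:key}
Suppose that $r\le n$, $M>0$, $b_1\le2$ and $v\le3$. Let $p:(0,r)\to[0,\infty)$ be measurable, with
\begin{equation}\label{eq:hyp}
p(x)\ceil y\ge\frac{\beta\, v(x)}{1+v(x)}\quad\text{whenever $0<x<y\le r$ and }T(y)-T(x)=1+v(x).
\end{equation}
Then $J\le3$ and
\[
\int_0^rp(x)\,dx\ \ge\ \frac{\beta M e^{-\Lambda/M}}{\theta e^{1/\theta}(1+J)}.
\]
\end{lemma}

\begin{proof}
Let
\[
H(x)=T(x)+v(x)=\int_0^r\min\{1,(x/y)^\theta\}\,dT(y).
\]
Then $H$ increases continuously from $0$ to $B$ on $[0,r]$, and $H'(x)=\theta v(x)/x>0$ on $(0,r)$. Let $X,Y:[0,B]\to[0,r]$ be the inverses of $H$ and $T$. Since $H\ge T$, we have $X\le Y$. Write $V(t)=v(X(t))$. The substitution $t=H(x)$ gives $\int_0^BV\,dt=JB$, so $J\le3$.

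For $0<t<M$ we have $T(X(t))=t-V(t)$, and hence $T(Y(t+1))-T(X(t))=1+V(t)$. The same substitution and \eqref{eq:hyp} give
\begin{equation}\label{eq:sub}
\int_0^rp\,dx=\int_0^B\frac{p(X(t))X(t)}{\theta V(t)}\,dt\ge\frac\beta\theta\int_0^M\frac{X(t)\,dt}{(1+V(t))\ceil{Y(t+1)}}=\frac\beta\theta\int_0^Me^{-E(t)}dt,
\end{equation}
where
\[
E(t)=\ln\frac{Y(t)}{X(t)}+\ln\frac{\ceil{Y(t)}}{Y(t)}+\ln\frac{\ceil{Y(t+1)}}{\ceil{Y(t)}}+\ln(1+V(t)).
\]
All four terms are nonnegative, so we may bound the first, second and fourth by their integrals over $[0,B]$.

For the first term, Fubini's theorem gives
\[
\int_0^B\ln X\,dt=\int_0^r\!\int_0^y\frac{\theta x^{\theta-1}}{y^\theta}\ln x\,dx\,dT(y)=\int_0^r\Big(\ln y-\frac1\theta\Big)dT(y)=\int_0^B\ln Y\,dt-\frac B\theta .
\]
Its integral is therefore $B/\theta$. The integral of the second term is
\[
\sum_{i=1}^rb_i\int_{i-1}^i\ln\frac iy\,dy\le\sum_{i=1}^r\frac{b_i}i\le b_1+v(1)\le5.
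\]
The integral of the third term over $[0,M]$ telescopes to $\int_M^{M+1}\ln\ceil Y\,dt-\int_0^1\ln\ceil Y\,dt\le\ln n$. By concavity, the integral of the fourth is at most $B\ln(1+J)$. Since $B=M+1$ and $1/\theta+\ln(1+J)<4$,
\[
\int_0^ME\,dt\le M\big(1/\theta+\ln(1+J)\big)+\Lambda .
\]
Jensen's inequality applied to \eqref{eq:sub} finishes the proof.
\end{proof}

The third lemma converts a bound on the total share into a bound on utility.

\begin{lemma}\label{lem:calc}
Let $M>0$ and $D:=\ln(\beta\Lambda)-\gamma>0$. If $\sigma\ge\beta Me^{-1-\gamma-\Lambda/M}$, then $(1-\sigma)M\le\Lambda/D$.
\end{lemma}

\begin{proof}
Put $\ell=\Lambda/M$. Then $\sigma\ge e^{D-\ell-1}/\ell\ge(D-\ell)/\ell$. Hence $(1-\sigma)M\le\Lambda(2\ell-D)/\ell^2\le\Lambda/D$, where the last step is $(\ell-D)^2\ge0$.
\end{proof}

\begin{lemma}\label{lem:upper}
For $n\ge4$ and $\beta\ge1$, we have $\PoND_n(\beta)\le\frac{\ln n}{L-1/4}+O(1)$.
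\end{lemma}

\begin{proof}
\emph{Step 1: removing large shares.} Let $\eta=10^{-8}$ and $D_k=\{i\in S^*:2^k\le i<2^{k+1}\}$ for $k\ge0$. Call $D_k$ \emph{heavy} if it contains an agent $i$ with $ia_i>\eta$. In that case, if $k\ge1$, then $a(D_{k-1})\ge2^{k-1}a_i>\eta/4$. So at most $1+4/\eta$ blocks are heavy.

As in \cite{DLS}, every nonempty block satisfies $\pi(D_k)\le2^ka_{2^k}\le s$. By \eqref{eq:team}, $(1-s)w(D_k)\le1$. If $K$ is the union of the blocks that are not heavy, we obtain
\begin{equation}\label{eq:prune}
(1-s)w(S^*)\le(1-s)w(K)+O(1).
\end{equation}
Every $i\in K$ has $a_i\le\eta/i$, and hence $w_i\le2$ by \eqref{eq:ratio}.

\emph{Step 2: isolating the wage floor.} Let $z_i=w_i-72a_i$, and delete from $K$ the agents with $z_i\le0$. Renumber the others as $1,\dots,r$, keeping their order. Indices only decrease, so $ia_i\le\eta$ still holds. Let $b_1\ge\dots\ge b_r$ be the numbers $z_i$ in sorted order, and use \eqref{eq:Tv} with $\theta=1$. Then $B\ge w(K)-72$. By \eqref{eq:prune}, we may assume that $M>0$, and it suffices to bound $(1-s)M$.

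We claim that, for $i\le j\le r$ and $u\in[1,3]$,
\begin{equation}\label{eq:interval}
b_i+\dots+b_j\ge u\quad\Longrightarrow\quad ja_i\ge\beta(1-1/u).
\end{equation}
To see this, let $S$ consist of the $j-i+1$ agents of $\{i,\dots,r\}$ with the largest values of $z$. Only $i-1$ agents were excluded from this choice, so $z(S)\ge b_i+\dots+b_j$. Every $Q\subseteq S$ has $\pi(Q)\le a(Q)+ja_i/\beta$. By \eqref{eq:team}, Lemma~\ref{lem:absorb} applies with $q=a$ and $\varphi=ja_i/\beta$, which proves \eqref{eq:interval}.

\emph{Step 3: bounding $v$ and $J$.} Let $\rho=2.3\cdot10^6>100e^{10}$. For $0<x<r$, take $i=\ceil x$ and $j=\min\{r,\ceil{\rho x}\}\le\rho i$. Then $ja_i\le\rho\eta=0.023<1-1/1.025$. So \eqref{eq:interval} gives
\begin{equation}\label{eq:window}
T(\rho x)-T(x)\le1.025,
\end{equation}
and this is trivial for $x\ge r$.

Put $b_{r+1}=0$ and $\mu_l=l(b_l-b_{l+1})\ge0$ for $l\in[r]$. Then $\sum_l\mu_l=B$, and
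\[
T(x)=\sum_l\mu_l\min\{1,x/l\},\qquad v(x)=\sum_{l\ge x}\mu_l\,\frac xl\ln\frac lx .
\]
For any $\xi>0$, an index $l\in[\xi,e^{10}\xi]$ contributes at least $0.99\mu_l$ to $T(e^{10}\xi)-T(\xi/100)$. By \eqref{eq:window}, the sum of $\mu_l$ over this range is at most $1.025/0.99<1.04$.

Let $\psi(d)=(1+|d|)e^{-|d|}$, which decreases in $|d|$. Divide the values of $\ln(l/x)$ into intervals of length $10$, one of which is $[-5,5]$. For every $x>0$ we get
\begin{equation}\label{eq:psi}
\sum_l\mu_l\,\psi\Big(\ln\frac lx\Big)\le1.04\Big(1+2\sum_{j\ge0}\psi(10j+5)\Big)\le1.04\cdot1.081<1.13.
\end{equation}
In particular $v\le1.13$. For $k\le l$ and $d=\ln(l/k)$,
\[
\int_0^k\Big(\frac xk\ln\frac kx\Big)\Big(\frac xl\ln\frac lx\Big)\frac{dx}x=\int_0^\infty t(t+d)e^{-2t-d}\,dt=\frac{\psi(d)}4 .
\]
Hence \eqref{eq:psi} gives $JB=\frac14\sum_{k,l}\mu_k\mu_l\psi(\ln(l/k))\le0.2825B$. Thus $1+J\le1.2825<e^{1/4}$.

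\emph{Step 4: adding up.} If $T(y)-T(x)=1+v(x)$, then $b_{\ceil x}+\dots+b_{\ceil y}\ge1+v(x)$. So \eqref{eq:interval} shows that $p(x)=a_{\ceil x}$ satisfies \eqref{eq:hyp}. Lemma~\ref{lem:key} yields
\[
s\ge\int_0^rp\,dx\ge\beta Me^{-1-1/4-\Lambda/M}.
\]
By Lemma~\ref{lem:calc} with $\gamma=1/4$,
\[
(1-s)M\le\frac{\ln n+9}{\ln(\beta(\ln n+9))-1/4}\le\frac{\ln n}{L-1/4}+5. \qedhere
\]
\end{proof}

For the lower bound we use groups of equal total weight and geometrically growing size. Unlike in \cite{DLS}, thresholds vary within a group. Each agent is made just expensive enough that no team beginning with him earns more than $1$. This saving in total payment is what makes the second term positive.

\begin{lemma}\label{lem:lower}
For $n\ge4$ and $\beta\ge1$, there is an additive instance with at most $n$ agents and ratio at least $\frac{\ln n}{L-1/11}-O(1)$.
\end{lemma}

\begin{proof}
For $0\le x<1$, let
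\[
h(x)=\sup_{x<y\le1}\frac{y-x}{y(1+y-x)}.
\]
This function is nonincreasing, $h(0)=1$, and by its definition
\begin{equation}\label{eq:h}
(1-x+y)(1-yh(x))\le1\qquad(0\le y\le1).
\end{equation}
With $d=y-x$, the fraction equals $1/(1+x+d+x/d)$, which is largest at $d=\min\{\sqrt x,1-x\}$ when $x>0$. Writing $g=(1+\sqrt5)/2$, we find
\[
\kappa:=\int_0^1h\,dx=\int_0^{g^{-2}}\!\frac{dx}{(1+\sqrt x)^2}+\int_{g^{-2}}^1\frac{1-x}{2-x}\,dx=\ln g+\frac3g-2=0.33531\ldots
\]

Take integers $R\ge2$ and $m\ge1$, and list groups $G_1,\dots,G_m$ in this order. Group $G_k$ has $R^k$ agents, each of weight $R^{-k}$. For $0\le j<R^k$, its $(j+1)$-st agent has threshold
\[
\frac{\beta}{R^{k+1}}\Big(h\big(j/R^k\big)+\frac1R\Big).
\]
We verify \eqref{eq:team}. Suppose that this agent is the first member of $S$, and put $x=j/R^k$ and $y=|S|/R^{k+1}$. The wage floor gives $\pi(S)\ge y(h(x)+1/R)$, and we may assume that $\pi(S)<1$. If $y\le1$, then $w(S)\le1-x+y$, and \eqref{eq:h} applies. If $y>1$, then $G_k\cup G_{k+1}$ contributes at most $2-x$ to $w(S)$, and later groups contribute at most $y/R$. Using \eqref{eq:h} at $y=1$,
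\[
w(S)(1-\pi(S))\le\Big(2-x+\frac yR\Big)\Big(1-h(x)-\frac yR\Big)\le(2-x)(1-h(x))\le1 .
\]

Since $\sum_jh(j/R^k)\le1+\kappa R^k$, the thresholds total at most $m\beta(\kappa+2/R)/R$. Now choose
\[
R=\ceil{0.3355\,\beta\ln n},\qquad\ell=\ln R,\qquad m=\lfloor\ln(n/2)/\ell\rfloor .
\]
We may assume that $L$ exceeds a large absolute constant, since otherwise $n$ is bounded and the claim is trivial. Then $\kappa+2/R\le0.3355$, so the thresholds total at most $m/\ln n\le1/\ell$. There are at most $2R^m\le n$ agents. The ratio is at least
\[
m\Big(1-\frac1\ell\Big)\ge\frac{(\ell-1)\ln n}{\ell^2}-2=\frac{\ln n}{\ell+1+1/(\ell-1)}-2.
\]
(If $m=0$, any instance satisfies this bound.) As $L\to\infty$, the last denominator is $L+1+\ln0.3355+o(1)$. Since $1+\ln0.3355<-0.092<-1/11$, the lemma follows.
\end{proof}

Together, Lemmas~\ref{lem:upper} and~\ref{lem:lower} prove Theorem~\ref{thm:main}.

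\section{Exact Limits for Polynomial Wage Ratios}\label{sec:poly}

We now let $\beta$ be a fixed power of $n$. For $\lambda>0$, define
\[
\Phi(\lambda)=\max_{0<a<1}\ \bigg[\,2-a-\Big(\frac{1-a}{\sqrt{\lambda a}}-1\Big)^2\bigg].
\]
The bracket tends to $-\infty$ as $a\to0$ and to $0$ as $a\to1$, and it exceeds $1$ where the square vanishes. So the maximum exists, exceeds $1$, and is continuous in $\lambda$.

\begin{theorem}\label{thm:poly}
For submodular rewards and fixed $\delta>0$,
\[
\lim_{n\to\infty}\PoND_n(n^\delta)=\begin{cases}\ceil{1/\delta}&\text{if }\delta\ne1,\\ \Phi(1)=1.6428\ldots&\text{if }\delta=1.\end{cases}
\]
\end{theorem}

Our upper bound for $\delta<1$ uses one group fewer than that of \cite{DLS}. We measure payment scales from the largest share, and let that share pay for the wage floor of the last group.

\begin{lemma}\label{lem:k}
If $n\ge2$, $k\ge2$ is an integer and $\beta^k\ge n$, then $\PoND_n(\beta)\le k$.
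\end{lemma}

\begin{proof}
Partition $S^*$ into $G_j=\{i:a_1\beta^{-j}<a_i\le a_1\beta^{1-j}\}$ for $1\le j<k$, and $G_k=\{i:a_i\le a_1\beta^{1-k}\}$. For $j<k$ we have $\pi(G_j)=a(G_j)\le s$. Since $\beta>1$, agent $1$ is not in $G_k$, and so
\[
\pi(G_k)\le a(G_k)+na_1\beta^{-k}\le a(G_k)+a_1\le s.
\]
By \eqref{eq:team}, each group has $(1-s)w(G_j)\le1$. Summing over $j$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:klow}
For fixed $\delta\in(0,1)$, we have $\PoND_n(n^\delta)\ge\ceil{1/\delta}-o(1)$, even for additive rewards.
\end{lemma}

\begin{proof}
Let $\beta=n^\delta$, $k=\ceil{1/\delta}$ and $R=\lfloor(n/k)^{1/(k-1)}\rfloor$. Since $(k-1)\delta<1$, we have $\beta/R\to0$. For $0\le j<k$, create a group of $R^j$ agents, each with weight $R^{-j}$ and threshold $\beta R^{-j-1}$. This uses at most $n$ agents.

Suppose that $j$ is the first group met by $S$, and that $S$ has $yR^{j+1}$ members in later groups. Then $w(S)\le1+y$ and $\pi(S)\ge y$, so \eqref{eq:team} holds. The ratio is therefore at least $k(1-k\beta/R)$.
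\end{proof}

The next lemma describes how the price falls from $2$ to $1$ as $\beta$ passes $n$.

\begin{lemma}\label{lem:linear}
Let $n\ge2$, $\beta^2>n-1$ and $\lambda=(n-1)/\beta$. Then
\[
\Phi(\lambda)\le\PoND_n(\beta)\le\frac{n}{(n-1)(1-\lambda/\beta)}\,\Phi(\lambda).
\]
In particular, $\PoND_n(n/\lambda_0)\to\Phi(\lambda_0)$ for every fixed $\lambda_0>0$.
\end{lemma}

The proof is in Appendix~\ref{app:linear}. The principal either hires only the cheap agents, or hires all the expensive agents together with the most valuable cheap ones. Against these options, the worst case has a single expensive agent.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Lemmas~\ref{lem:k} and~\ref{lem:klow} cover $\delta<1$. For $\delta=1$, Lemma~\ref{lem:linear} gives the limit $\Phi(1)$. With $t=\sqrt a$, the expression to be maximized is $3+2/t-1/t^2-2t-2t^2$. Its maximum is at the unique positive root $t\approx0.5796$ of $2t^4+t^3+t-1$, and equals $1.6428\ldots$

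For $\delta>1$ we have $\lambda\to0$. Writing $\zeta=(1-a)/\sqrt{\lambda a}$, the bracket defining $\Phi$ equals
\[
(1-a)+2\zeta-\zeta^2\le(2+\sqrt\lambda)\zeta-\zeta^2\le(1+\sqrt\lambda/2)^2.
\]
So Lemma~\ref{lem:linear} gives the limit $1$.
\end{proof}

\section{Results for XOS Rewards}\label{sec:xos}

With an XOS reward, an agent's marginal contribution may fall when others leave, so \eqref{eq:team} can fail. Nevertheless, the estimate survives with a larger constant in the error term.

\begin{theorem}\label{thm:xos}
Uniformly over $n\ge4$ and $\beta\ge1$,
\[
\PoND^{\rm XOS}_n(\beta)=\frac{\ln n}{L}+O\Big(1+\frac{\ln n}{L^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:xos}. Offering agent $i$ a share $p_i$ retains, in aggregate, a fraction $1-a_i/p_i$ of his weight. After a small correction to the weights, the loss is concentrated on the first ranks of a team. With $\theta=1/2$, the excess weight $v(x)$ in Lemma~\ref{lem:key} is large enough to cover it.

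\section{Conclusion}

For binary actions and submodular or XOS rewards, the cost of a wage ratio is governed by $\ln n/\ln(\beta\ln n)$. For submodular rewards we also found the order of the second term when $\ln\beta=o(\sqrt{\ln n})$, and the exact limit for every fixed power $\beta=n^\delta$.

The coefficient of the second term remains open, and we have not shown that it converges. It would also be useful to find the exact limits for XOS rewards at polynomial ratios, and to extend our estimates to agents with several actions.

\appendix
\section*{Appendix}

\section{Deferred Proof from Section~\ref{sec:poly}}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
\emph{Lower bound.} Let $a$ attain the maximum defining $\Phi(\lambda)$, and set
\[
u=\frac2{\sqrt{\lambda a}}-\frac{1-a}{\lambda a}.
\]
Then $(1-a)(1+u)=\Phi(\lambda)>1$, so $u>0$. Take one agent with weight $u$ and threshold $a$. Add $n-1$ agents, each with weight $1/(n-1)$ and an arbitrarily small threshold.

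A team without the first agent earns at most $1$. Consider a team with the first agent and a fraction $x$ of the others. If it earns a positive amount, then by the AM--GM inequality it earns at most
\[
(u+x)(1-a-\lambda ax)\le\frac{(\lambda au+1-a)^2}{4\lambda a}=1.
\]
Letting the small thresholds tend to zero gives $\PoND_n(\beta)\ge\Phi(\lambda)$.

\emph{Upper bound.} Let $A=\{i\in S^*:a_i\ge a_1/\beta\}$ and $Z=S^*\setminus A$. Write
\[
a=\sum_{i\in A}a_i,\qquad \epsilon=\frac\lambda\beta<1,\qquad u=w(A),\qquad u'=\frac{1-s}{1-a}\,w(Z)\le w(Z).
\]
The ratio in \eqref{eq:ratio} is at most $(1-a)(u+u')$. We have $\pi(Z)\le s-a+(n-1)a_1/\beta^2\le s-a+\epsilon a$. Since $a\le s$,
\[
1-\pi(Z)\ge(1-\epsilon)(1-s+a)\ge(1-\epsilon)\frac{1-s}{1-a}.
\]
So \eqref{eq:team} gives $u'\le1/(1-\epsilon)$.

For $x\in[0,1]$, add to $A$ the $\lfloor x(n-1)\rfloor$ heaviest members of $Z$, or all of $Z$ if it has fewer. As $|Z|\le n-1$, this team has weight at least $u+(x-\frac1{n-1})u'$. Its total payment is at most $a+\lambda ax$. By \eqref{eq:team}, whenever $1-a-\lambda ax>0$,
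\[
(u+xu')(1-a-\lambda ax)\le1+\frac{u'}{n-1}\le\Gamma:=\frac n{(n-1)(1-\epsilon)}.
\]
Also $u'\le\Gamma$. For every such $x$, the ratio is therefore at most $\Gamma F(a,x)$, where
\[
F(a,x)=(1-a)\Big(1-x+\frac1{1-a-\lambda ax}\Big).
\]

It remains to find an admissible $x$ with $F(a,x)\le\Phi(\lambda)$. Let $x^*(a)=\tau^2-\tau-1/\lambda$, where $\tau=(\lambda a)^{-1/2}$. Then $1-a-\lambda ax^*(a)=\sqrt{\lambda a}$, and $F(a,x^*(a))$ is exactly the bracket defining $\Phi$. The function $x^*$ tends to $\infty$ as $a\to0$, is negative at $a=1$, and is decreasing wherever it is nonnegative. So there are $0<a_-<a_+<1$ with $x^*(a_-)=1$ and $x^*(a_+)=0$.
\begin{itemize}
\item If $a_-\le a\le a_+$, take $x=x^*(a)\in[0,1]$.
\item If $a>a_+$, take $x=0$. Then $F(a,0)=2-a\le F(a_+,0)\le\Phi(\lambda)$.
\item If $a<a_-$, take $x=1$. The denominator of $F(a,1)=\frac{1-a}{1-a-\lambda a}$ is positive on $(0,a_-]$, and the function increases there. Hence $F(a,1)\le F(a_-,1)\le\Phi(\lambda)$. \qedhere
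\end{itemize}
\end{proof}

\section{Deferred Proof from Section~\ref{sec:xos}}\label{app:xos}

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
Additive functions are XOS, so Lemma~\ref{lem:lower} gives the lower bound. If $L<7$, then $n$ is bounded, and \eqref{eq:ratio} bounds the ratio by $n$. For $L\ge7$ we prove the upper bound $\frac{\ln n}{L-6}+O(1)$, which suffices.

We first replace \eqref{eq:team}, using the potential argument of \cite{DEFK25,DEFKlift}. Let $S\subseteq S^*$, and let $p_i>0$ for $i\in S$ be within a factor $\beta$ of one another. Choose $Q\subseteq S$ to maximize $f(Q)-\sum_{i\in Q}c_i/p_i$. Each $i\in Q$ satisfies $p_if(i\mid Q\setminus\{i\})\ge c_i$. So paying $p_i$ to the members of $Q$ is a $\beta$-ND contract with equilibrium $Q$. Moreover,
\[
f(Q)\ge f(S)-\sum_{i\in S}\frac{c_i}{p_i}\ge\sum_{i\in S}w_i\Big(1-\frac{a_i}{p_i}\Big).
\]
Whenever the last sum is nonnegative, it follows that
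\begin{equation}\label{eq:xos}
\Big(1-\sum_{i\in S}p_i\Big)\sum_{i\in S}w_i\Big(1-\frac{a_i}{p_i}\Big)\le1 .
\end{equation}

\emph{Step 1: removing large shares.} Define $\eta$, $D_k$ and $K$ as in Lemma~\ref{lem:upper}. For $k\le1$, \eqref{eq:ratio} gives $(1-s)w(D_k)\le2$. For $k\ge2$, split a nonempty $D_k$ into four parts of size at most $2^{k-2}$. Offering $2a_{2^k}$ to each member of one part costs at most $s/2$. By \eqref{eq:xos}, each part has weight at most $4$. Thus every block has $(1-s)w(D_k)\le16$, and \eqref{eq:prune} holds again. As before, $w_i\le2$ on $K$.

\emph{Step 2: isolating the wage floor.} For $i\in K$, let $q_i=\sqrt{a_iw_i}\le1/12$. Delete the agents with $w_i<146q_i$, and renumber the others as $1,\dots,r$, keeping their order. Then $ia_i\le\eta$. Set $b_i=w_i-73q_i\in[w_i/2,2]$, and use \eqref{eq:Tv} with $\theta=1/2$. This time we do not sort the $b_i$. By the Cauchy--Schwarz and AM--GM inequalities,
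\[
B\ge w(K)-146\sqrt{s\,w(K)}\ge(1-s/2)w(K)-146^2/2 .
\]
Since $1-s\le(1-s/2)^2$, the ratio is at most $(1-s/2)M+O(1)$. We may assume that $M>0$.

Let $S=\{i,\dots,j\}$ and $P\ge4a_i$. For $l\in S$, define
\[
p_l=\max\{P/\beta,\ \min\{P,q_l\}\},\qquad z_l=b_l(1-2a_l/P)\ge b_l/2 .
\]
Then $p_l\in[P/\beta,P]$ and $p_l\le q_l+P/\beta$. Also $w_la_l/p_l\le w_la_l/P+q_l\le2b_la_l/P+q_l$, which gives $w_l(1-a_l/p_l)\ge z_l+72q_l$. Applying \eqref{eq:xos} to each subset of $S$ verifies the hypothesis of Lemma~\ref{lem:absorb} with $\varphi=jP/\beta$. Therefore, for $u\in[1,3]$,
\begin{equation}\label{eq:xosint}
\sum_{l=i}^jb_l\Big(1-\frac{2a_l}P\Big)\ge u\quad\Longrightarrow\quad jP\ge\beta(1-1/u).
\end{equation}

\emph{Step 3: bounding $v$.} For $0<x<r$, take $i=\ceil x$, $j=\min\{r,\ceil{16x}\}$ and $P=4a_i$. Then $jP\le64\eta$, so the sum in \eqref{eq:xosint} is less than $1.1$. Hence $T(16x)-T(x)\le2.2$ for all $x>0$, and $v\le2.2\sum_{k\ge0}4^{-k}<3$.

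\emph{Step 4: adding up.} Put $a_{r+1}=0$ and
\[
P(x)=4\sum_{x\le l\le r}(a_l-a_{l+1})\sqrt{l/x}.
\]
Then $\int_0^rP\,dx=8\sum_ll(a_l-a_{l+1})\le8s$. Keeping only the terms with $l\ge\xi$ shows that $P(x)\ge4a_{\ceil\xi}\sqrt{\xi/x}$ for $x\le\xi\le r$. In particular, $P(x)\ge4a_{\ceil x}$. If $T(y)-T(x)=1+v(x)$, then
\[
\sum_{l=\ceil x}^{\ceil y}b_l\Big(1-\frac{2a_l}{P(x)}\Big)\ge\int_x^y\Big(1-\frac12\sqrt{x/\xi}\Big)dT(\xi)\ge1+\frac{v(x)}2 .
\]
By \eqref{eq:xosint}, $P(x)\ceil y\ge\beta v(x)/(2+v(x))$, so the function $p=2P$ satisfies \eqref{eq:hyp}. Lemma~\ref{lem:key} gives $16s\ge\beta Me^{-\Lambda/M}/(2e^2)$. Since $64e^2<e^7$, we have $s/2\ge\beta Me^{-7-\Lambda/M}$. Lemma~\ref{lem:calc} with $\gamma=6$ now yields
\[
(1-s/2)M\le\frac{\ln n+9}{L-6}\le\frac{\ln n}{L-6}+9 . \qedhere
\]
\end{proof}

\end{document}
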